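# A short convergence proof for a variant of the greedy block Kaczmarz algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** By reading one orthogonality relation in two ways, we give a short proof of the convergence theorem of Zhang, Yin and Jiang for their variant of the greedy block Kaczmarz algorithm. As in that theorem, the linear system $Ax=b$ is consistent, $A$ has no zero rows, and the initial guess lies in the column space of $A^T$. A block that is already solved, for which the original update is undefined, is skipped. One chain of inequalities yields both the one-step error bound, with its original constant, and convergence to the least-norm solution. A linear rate per sweep follows as a corollary.

**Keywords:** linear system; Kaczmarz method; greedy block Kaczmarz method; convergence analysis

**Mathematics Subject Classification:** 65F10, 65F20, 15A06

## 1. Introduction

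Consider a consistent linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has no zero rows, and let $x_*=A^\dagger b$ be its least-norm solution. The Kaczmarz algorithm [6] treats one equation at a time through the update

$$x_{k+1}=x_k+\frac{b^{(i_k)}-A^{(i_k)}x_k}{\|A^{(i_k)}\|_2^2}(A^{(i_k)})^T, \tag{1.2}$$

where $A^{(i)}x=b^{(i)}$ is the $i$th equation. Thus the iterate moves along the normal of the chosen equation until that equation is satisfied.

Later variants differ in how the equations are chosen and how many are used at once. Strohmer and Vershynin [10] sample the rows at random, and Bai and Wu [1] favor rows with large residuals. Elfving [5] and Needell and Tropp [8] work with blocks of rows, which Niu and Zheng [9] select greedily. Chen and Huang [3] and Xiao et al. [13] avoid pseudoinverses by merging the selected equations into a single one. Zhang, Yin and Jiang [15] confine the greedy search to one block of a fixed partition and visit the blocks cyclically. The main theorem of [15] states that this variant of the greedy block Kaczmarz (VGBK) algorithm converges to $x_*$ and obeys a one-step error bound.

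In this work, we give a simpler proof of that theorem. The existing argument computes the decrease of the error as an explicit quotient and then estimates it. We use only that the update is a Kaczmarz step for the merged equation. This fact produces two right triangles, one for the errors and one for the residuals, and both assertions follow from them. The proof needs nothing beyond elementary linear algebra.

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $M^\dagger$ for the Moore–Penrose pseudoinverse. The largest and the smallest nonzero singular values of $M\ne0$ are $\sigma_{\max}(M)$ and $\sigma_{\min}(M)$. Recall that $\sigma_{\max}(M)\le\|M\|_F$, that $\|M^\dagger\|_2=1/\sigma_{\min}(M)$, and that $M^\dagger M$ is the orthogonal projector onto the column space of $M^T$. For $\mathcal I\subset[m]=\{1,\dots,m\}$, the rows of $A$ and $b$ indexed by $\mathcal I$ form $A_{\mathcal I}$ and $b_{\mathcal I}$.

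Section 2 recalls the algorithm and its existing analysis. Section 3 contains the proof. Section 4 gives two examples that clarify the statement, and Section 5 concludes.

## 2. The VGBK algorithm and its existing analysis

In this section, we describe the iteration and the result to be proved.

### 2.1. The VGBK algorithm

The method of [15, Algorithm 4] is given in Algorithm 1.

---

**Algorithm 1** The VGBK algorithm

**Input:** $A$, $b$, $x_0$, $\alpha\in(0,1]$ and a partition of $[m]$ into nonempty sets $\tau_1,\dots,\tau_s$.

**For** $k=0,1,2,\dots$:

1. Put $j_k=(k\bmod s)+1$ and
$$\varepsilon_k=\alpha\max_{i\in\tau_{j_k}}\frac{|b^{(i)}-A^{(i)}x_k|^2}{\|A^{(i)}\|_2^2}.$$
2. Select $\mathcal I_k=\{i\in\tau_{j_k}: |b^{(i)}-A^{(i)}x_k|^2\ge\varepsilon_k\|A^{(i)}\|_2^2\}$.
3. Obtain $c_k$ from $b_{\tau_{j_k}}-A_{\tau_{j_k}}x_k$ by setting the entries outside $\mathcal I_k$ to zero.
4. Update
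$$x_{k+1}=x_k+\frac{c_k^T(b_{\tau_{j_k}}-A_{\tau_{j_k}}x_k)}{\|A_{\tau_{j_k}}^Tc_k\|_2^2}A_{\tau_{j_k}}^Tc_k.$$

---

The set $\mathcal I_k$ contains every index that attains the maximum in Step 1. Hence it is nonempty, and $c_k=0$ exactly when $x_k$ solves all equations of the current block. In that case Step 4 reads $0/0$. We then put $x_{k+1}=x_k$ and call the iteration *idle*. In every other case Step 4 is defined, because $(A_{\tau_{j_k}}^Tc_k)^T(x_*-x_k)=\|c_k\|_2^2>0$.

### 2.2. The existing convergence result

For $x_0$ in the column space of $A^T$, Theorem 4 of [15] asserts that $x_k$ converges to $x_*$ in expectation and that

$$\|x_{k+1}-x_*\|_2^2\le\left(1-\alpha\omega_k\,\frac{\sigma_{\min}^2(A_{\tau_{j_k}})}{\sigma_{\max}^2(A_{\mathcal I_k})}\,\frac{\|A_{\mathcal I_k}\|_F^2}{\|A_{\tau_{j_k}}\|_F^2}\right)\|x_k-x_*\|_2^2 \tag{2.1}$$

with $\omega_k\in(0,1]$. The proof there takes $\omega_k$ to be the fraction of the squared error that lies in the row space of the current block:

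$$\omega_k=\frac{\|A_{\tau_{j_k}}^\dagger A_{\tau_{j_k}}(x_k-x_*)\|_2^2}{\|x_k-x_*\|_2^2}. \tag{2.2}$$

We keep this value, and put $\omega_k=1$ if $x_k=x_*$. It lies in $[0,1]$, and it is positive at every iteration that is not idle, that is, whenever the original update is defined.

**Remark 1.** The proof in [15], which credits [3, Theorem 3.1], is the only earlier proof of this theorem known to us. Like the proof of [13, Theorem 2.1], it introduces a rank-one projector and writes the decrease of the squared error as a quotient. It then evaluates the numerator and bounds the denominator with the help of a selection matrix. Convergence is inferred in [15, Remark 3] because each factor in (2.1) is less than one. This inference needs a further argument, since the factors need not be bounded away from one; see Example 2.

## 3. A short convergence proof for the VGBK algorithm

In this section, we first explain the idea and then prove the theorem. Throughout, we abbreviate

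$$u_k=x_k-x_*,\qquad h_k=x_{k+1}-x_k,\qquad B_k=A_{\tau_{j_k}},\qquad C_k=A_{\mathcal I_k}.$$

The idea is to compare everything with the length of the step $h_k$, without computing it. One right triangle shows that a long step reduces the error by a large amount. A second shows that a large residual forces a long step.

**Theorem 1.** *Let the system (1.1) be consistent, let $A$ have no zero rows, and let $x_0$ lie in the column space of $A^T$. For any partition and any $\alpha\in(0,1]$, the iterates of Algorithm 1, with $x_{k+1}=x_k$ at idle iterations, converge to $x_*=A^\dagger b$. Moreover, (2.1) holds for every $k\ge0$, with $\omega_k$ given by (2.2).*

*Proof.* Step 4 is the Kaczmarz step (1.2) for the single equation $c_k^TB_kx=c_k^Tb_{\tau_{j_k}}$, whose normal is $B_k^Tc_k=-C_k^TC_ku_k$. Thus $h_k$ is a multiple of $C_k^TC_ku_k$. Both $x_{k+1}$ and $x_*$ solve this equation, so

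$$u_{k+1}^TC_k^TC_ku_k=0. \tag{3.1}$$

At an idle iteration these facts are trivial, since $h_k=0$ and $C_ku_k=0$.

Relation (3.1) gives both $u_{k+1}\perp h_k$ and $C_ku_{k+1}\perp C_ku_k$. As $h_k=u_{k+1}-u_k$, the Pythagorean theorem yields, respectively,

$$\|h_k\|_2^2=\|u_k\|_2^2-\|u_{k+1}\|_2^2\qquad\text{and}\qquad\|C_ku_k\|_2\le\|C_kh_k\|_2. \tag{3.2}$$

By Steps 1 and 2, the number $\varepsilon_k\|A^{(i)}\|_2^2$ is at least $\alpha|A^{(i)}u_k|^2$ for $i\in\tau_{j_k}$, and at most $|A^{(i)}u_k|^2$ for $i\in\mathcal I_k$. Summing over each of these sets and using the inequality in (3.2), we get

$$\alpha\frac{\|B_ku_k\|_2^2}{\|B_k\|_F^2}\le\varepsilon_k\le\frac{\|C_ku_k\|_2^2}{\|C_k\|_F^2}\le\frac{\sigma_{\max}^2(C_k)}{\|C_k\|_F^2}\|h_k\|_2^2\le\|h_k\|_2^2. \tag{3.3}$$

*Error bound.* Since $\|B_k^\dagger\|_2=1/\sigma_{\min}(B_k)$, definition (2.2) gives $\|B_ku_k\|_2^2\ge\omega_k\sigma_{\min}^2(B_k)\|u_k\|_2^2$. Insert this into the first member of (3.3), and the identity in (3.2) into the fourth. Rearranging gives (2.1).

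*Convergence.* The identity in (3.2) telescopes to $\sum_k\|h_k\|_2^2\le\|u_0\|_2^2$. Hence $h_k\to0$, and $B_ku_k\to0$ by (3.3). Fix a block $\tau_j$. For each $k$, it is visited at some iteration $l\in\{k,\dots,k+s-1\}$, and therefore

$$A_{\tau_j}u_k=B_lu_l-A_{\tau_j}\sum_{t=k}^{l-1}h_t\longrightarrow0\qquad(k\to\infty), \tag{3.4}$$

because the sum has fewer than $s$ terms. Thus $Au_k\to0$. Finally, $x_0$, $x_*$ and all the steps lie in the column space of $A^T$, so $u_k=A^\dagger Au_k\to0$. $\square$

**Remark 2.** Algorithm 1 is deterministic, so Theorem 1 includes the convergence in expectation stated in [15]. If the partition is drawn at random beforehand, then $\mathbb E\|u_k\|_2^2\to0$ as well, since there are only finitely many partitions.

**Remark 3.** The ingredients of the proof have earlier sources. Projection onto a merged, or surrogate, constraint is used by Yang and Murty [14] and, for Kaczmarz methods, by Wang et al. [12]. Orthogonality of consecutive residuals is a classical property of Craig's method [4], whose first step on the selected subsystem coincides with Step 4. The two estimates of $\varepsilon_k$ in (3.3) also occur in [15]. The passage from vanishing steps to (3.4) is standard for cyclic projection methods; see Bauschke and Borwein [2] and Kolobov et al. [7]. Our contribution is to use the residual orthogonality in place of the computation described in Remark 1, so that one chain serves both assertions.

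The closest general result known to us is [7, Theorem 16], which also allows a greedy choice inside cyclically visited blocks. It concerns averaged projections with relaxation parameters below 2. It does not apply directly here, because the corresponding parameter in Step 4 equals $|\mathcal I_k|$ when the selected rows are orthonormal.

Table 1 compares the two proofs of Theorem 1.

**Table 1.** Comparison of the proofs. Equation numbers in the middle column refer to [15].

| Task | Proof in [15] | Present proof |
|---|---|---|
| Decrease of the error | Rank-one projector and explicit quotient, (3.2)–(3.4) | First reading of (3.1) |
| Bounding the decrease by the residual | Selection matrix, condensed vector, numerator and denominator, (3.5)–(3.10) | Second reading of (3.1) |
| Greedy rule and $\omega_k$ | Weighted maximum and splitting of the error, (3.10)–(3.13) | Chain (3.3) and the norm of $B_k^\dagger$ |
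| Convergence | Inferred from factors less than one | Proved by (3.4) |

Although Theorem 1 does not require it, a rate follows from (3.4) by the Cauchy–Schwarz inequality. This device is familiar from the analysis of successive projections; see, for example, Tseng [11].

**Corollary 1.** *Under the assumptions of Theorem 1, for every $k\ge0$,*

$$\|x_{k+s}-x_*\|_2^2\le\left(1-\frac{1}{s-1+\alpha^{-1}}\cdot\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\right)\|x_k-x_*\|_2^2.$$

*Proof.* With $j$ and $l$ as in (3.4), we have $B_l=A_{\tau_j}$. Hence (3.3), the Cauchy–Schwarz inequality and (3.2) give

$$\begin{aligned}
\|A_{\tau_j}u_k\|_2^2&\le\|A_{\tau_j}\|_F^2\Big(\alpha^{-1/2}\|h_l\|_2+\sum_{t=k}^{l-1}\|h_t\|_2\Big)^2\\
&\le\|A_{\tau_j}\|_F^2\,(s-1+\alpha^{-1})\big(\|u_k\|_2^2-\|u_{k+s}\|_2^2\big).
\end{aligned}$$

Sum over $j$ and use $\|Au_k\|_2\ge\sigma_{\min}(A)\|u_k\|_2$, which follows from $u_k=A^\dagger Au_k$. $\square$

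For $s=1$, this is the factor $1-\alpha\sigma_{\min}^2(A)/\|A\|_F^2$ recorded in [15, Remark 3].

## 4. Examples

In this section, two small systems show why idle iterations must be mentioned and why convergence was argued over whole sweeps. Neither example is used in the proof.

**Example 1.** Let $A$ be the $2\times2$ identity matrix, $b=(0,1)^T$, $x_0=0$, $\tau_1=\{1\}$ and $\tau_2=\{2\}$. Then $c_0=0$ although $x_0\ne x_*$. The search direction vanishes, so $x_1=x_0$ for any step size, and (2.1) cannot hold with a positive $\omega_0$. The assertion $\omega_k>0$ in [15] must therefore be read as applying where the original update is defined.

**Example 2.** Let $0<\theta_1<\theta_2<\pi/2$ and

$$A=\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix},\qquad M_p=\begin{pmatrix}1&0\\ \cos\theta_p&\sin\theta_p\end{pmatrix}.$$

Take $b=0$, $x_0=(1,1,1,1)^T$ and $\tau_j=\{j\}$ for $j=1,\dots,4$. On the $p$th pair of coordinates, Algorithm 1 projects alternately onto two lines that meet at the angle $\theta_p$. The first projection gives $(0,1)^T$, and each later one multiplies the norm of the pair by $\cos\theta_p$. Hence no iteration is idle. For $q\ge1$, iteration $4q+2$ acts on the second pair, so

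$$0<\omega_{4q+2}\le\frac{(\cos\theta_2)^{4q-2}}{(\cos\theta_1)^{4q+2}}\longrightarrow0\qquad(q\to\infty).$$

The factors in (2.1) equal $1-\alpha\omega_k$ here. They are all less than one, but their supremum is one.

## 5. Conclusions

We have proved the convergence theorem for the VGBK algorithm under its original assumptions and with its original constant, skipping blocks that are already solved. The orthogonality relation (3.1) and the greedy rule give the chain (3.3), from which the one-step bound, convergence and a linear rate per sweep all follow. The rate in Corollary 1 depends on the partition only through the number of blocks, so it does not distinguish good partitions from poor ones.

## Use of AI tools declaration

This article was written by an AI system.
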